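# The Cost of the One-Pass Chase

Claude

*Autonomous unpublished manuscript*

## Abstract

Kappelmann (2019) showed that every chase proof under guarded tuple-generating dependencies (GTGDs), with or without disjunction, can be made *one-pass*. Such a proof never returns to a subtree it has left, so it keeps only one branch of the tree-like model open. We determine the worst-case cost of this normalisation over all rule sets. A proof of size $N$ grows to size $2^{\Theta(N)}$ under GTGDs and to size $2^{2^{\Theta(N)}}$ under disjunctive GTGDs.

We then determine what is gained by keeping $\ell$ branches open. For every fixed $\ell$, both bounds hold with $(N\log^{\ell-1}N)^{1/\ell}$ in place of $N$. For GTGDs, we give bounds that match up to a constant factor in the exponent for all $\ell\le\sqrt N$. In that range, the cost is polynomial exactly when $\ell=N^{\Omega(1)}$. The upper bounds allow arbitrary arities and unions of Boolean conjunctive queries. The lower bounds use one database fact, an atomic query, and $O(N)$ rules over unary and binary relations.

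## 1 Introduction

### 1.1 Motivation

Query answering under guarded rules is decidable because the chase can be arranged as a tree of small bags (Calì et al., 2013). A chase proof, however, may move back and forth between distant parts of this tree. Building on Amarilli and Benedikt (2018), Kappelmann (2019) proved that this is never necessary: under GTGDs, and also under disjunctive GTGDs (DisGTGDs), a single traversal suffices. The GTGD case has since been used to justify implemented Datalog rewriting algorithms (Benedikt et al., 2022) and to obtain refined complexity bounds (Amarilli and Benedikt, 2026).

The normalisation rebuilds a subtree whenever the original proof would return to it, and it comes with no bound on the size of the result. This leaves two questions. Can a better normalisation avoid most of the rebuilding? If not, how far must the one-pass property be relaxed before short proofs stay short?

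### 1.2 Contributions

We call a chase proof *$\ell$-branch* if, at every step, the existing nodes that it still needs lie on at most $\ell$ branches of the tree. The table gives the worst-case size of a smallest $\ell$-branch proof, over all inputs that have an unrestricted proof of size at most $N$. The rules are part of the input.

| Open branches | GTGDs | DisGTGDs |
|---|---|---|
| one-pass, or $\ell=1$ | $2^{\Theta(N)}$ | $2^{2^{\Theta(N)}}$ |
| $\ell=2$ | $2^{\Theta(\sqrt{N\log N})}$ | $2^{2^{\Theta(\sqrt{N\log N})}}$ |
| any fixed $\ell$ | $2^{\Theta((N\log^{\ell-1}N)^{1/\ell})}$ | $2^{2^{\Theta((N\log^{\ell-1}N)^{1/\ell})}}$ |
| $\ell=\lfloor\log N\rfloor$ | $N^{\Theta(\log N)}$ | not determined |
| $\ell=\lfloor N^\varepsilon\rfloor$, fixed $0<\varepsilon\le 1/2$ | $N^{\Theta(1/\varepsilon)}$ | not determined |

The two columns follow from Theorems 4.6 and 5.4. In particular, no normalisation to one-pass form avoids the exponential cost for GTGDs, and no constant number of branches avoids the doubly exponential cost for DisGTGDs. We also obtain a superpolynomial time–space trade-off for the guarded chase (Corollary 4.7).

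### 1.3 Outline

Section 2 fixes the proof system and states the problem. Section 3 gives one normalisation procedure that yields all our upper bounds. We prove the matching lower bounds for GTGDs in Section 4 and for DisGTGDs in Section 5. Section 6 discusses related and future work.

## 2 Preliminaries

Logarithms are to base 2. Every node of a tree counts as its own ancestor and descendant.

### 2.1 Dependencies and the Chase

A *DisGTGD* is a constant-free, function-free rule
$$\beta(\vec x)\to\bigvee_{i=1}^k\exists\vec y_i\,\eta_i(\vec x,\vec y_i),\qquad k\ge1,$$
where $\beta$ and the $\eta_i$ are conjunctions of atoms, and one atom of $\beta$, the *guard*, contains all of $\vec x$. It is a *GTGD* if $k=1$. A *database* $\mathcal D$ is a finite set of facts. A *query* $Q$ is a union of Boolean conjunctive queries, possibly with constants from $\mathcal D$.

A *chase tree* for $\mathcal D$ and a rule set $\Sigma$ is a finite tree of instances with root $\mathcal D$. Its inner vertices are called *steps*. A step $s$ at instance $I$ fires a rule of $\Sigma$ with a *trigger* $h$ such that $\mathsf{body}(s):=h(\beta)\subseteq I$. It has one outgoing edge per disjunct. The $i$-th edge $e$ adds the facts $\mathsf{head}(e):=h_i(\eta_i)$, where $h_i$ extends $h$ by fresh constants, called *nulls*. Different edges introduce different nulls. As in Kappelmann's normalisation, a trigger may fire repeatedly.

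A *thread* is a root-to-leaf path, and the words "before" and "after" refer to the order along a thread. A chase tree is a *proof* of $Q$ if every leaf satisfies $Q$. Its *size* is its number of edges. Under GTGDs, there is just one thread.

### 2.2 Nodes and Open Branches

A chase tree $T$ determines a second tree, its *node tree*. The root node $r$ holds the constants of $\mathcal D$. An edge $e$ that introduces nulls *creates* a node, which holds the constants of $\mathsf{head}(e)$. A step $s$ is *triggered in* the highest node $\mathsf{loc}(s)$ that holds all constants of $\mathsf{body}(s)$, and the nodes created by its edges are children of $\mathsf{loc}(s)$. For an edge $e$ of $s$, let $\mathsf{site}(e)$ be the node created by $e$, or $\mathsf{loc}(s)$ if $e$ creates none.

By guardedness and induction along threads, $\mathsf{loc}(s)$ exists and the following hold:

- **(N1)** The node $\mathsf{site}(e)$ holds all constants of $\mathsf{head}(e)$.
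- **(N2)** The nodes holding a given constant form a connected set. Its highest node is the one that introduced the constant, or $r$ for a constant of $\mathcal D$.

Hence a node holding all constants of $\mathsf{body}(s)$ equals $\mathsf{loc}(s)$ exactly if it is $r$ or introduced one of them. In our lower bounds, only one node holds all constants of any trigger, so the choice of the highest node is no restriction there.

**Definition 2.1 (Open nodes, load).** A node $v$ is *open* at an edge $e$ if

1. $v$ is $r$ or was created by $e$ or an edge before $e$, and
2. $e$ or some edge after $e$, on any thread, has its site in the subtree of $v$.

We write $\mathsf{load}_e(v)$ for the number of open nodes in the subtree of $v$ that have no open child.

Thus a node stays open until it can safely be discarded. Open nodes are closed under ancestors and have load at least 1. The load of a node is at least the sum of the loads of its children.

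**Definition 2.2.** A chase tree is *$\ell$-branch* if $\mathsf{load}_e(r)\le\ell$ for every edge $e$. It is *one-pass* if, at every edge $e$, only the ancestors of $\mathsf{site}(e)$ are open.

The latter is Kappelmann's condition, stated without bags: once a step is triggered outside the subtree of an existing node, the thread never acts in that subtree again. Every one-pass chase tree is 1-branch.

### 2.3 Problem Statement

Let $\mathsf{cost}(N,\ell)$ be the least $M$ such that, for every $\mathcal D$, $Q$ and set of GTGDs $\Sigma$, a proof of size at most $N$ implies an $\ell$-branch proof of size at most $M$ from the same $\mathcal D$ and $\Sigma$. Define $\mathsf{cost}_\vee(N,\ell)$ likewise for DisGTGDs. We assume throughout that $N$ is sufficiently large and $1\le\ell\le\sqrt N$, and we put
$$\lambda(N,\ell):=\begin{cases}\ell\,(N/\log N)^{1/\ell}&\text{if }\ell\le\log N,\\[4pt]\dfrac{\log N}{\log(2\ell/\log N)}&\text{if }\ell>\log N.\end{cases}$$

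## 3 Normalising the Chase

Fix a proof $T$ of $Q$ from $\mathcal D$ and DisGTGDs $\Sigma$, of size between 1 and $N$. We cut its node tree into blocks. Nodes are kept while their block is in use, and a block that has been left is rebuilt when it is needed again. A rebuilt step may take a different disjunct than before, so the procedure cannot simply follow one thread of $T$.

### 3.1 The Block Chase

The *weight* $w(v)\ge1$ of a node is the number of edges of $T$ whose site is in the subtree of $v$. The weights of pairwise incomparable descendants of $v$ sum to at most $w(v)$. Every node other than $r$ is strictly heavier than its children.

**Definition 3.1.** Partition the node tree into connected *blocks*, and call the highest node of a block its *apex*. A *chain* is the sequence of blocks met by a downward path from $r$. For an integer $W\ge 0$, the partition is an *$(\ell,d,W)$-partition* if, for every chain, the union of its blocks is a tree with at most $\ell$ leaves and at most $d$ of its apexes have weight above $W$.

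The procedure keeps a stack of *frames* $(B,S,p)$. Here $B$ is a block and $S$ is a set of edges of $T$. The pointer $p$ runs in a fixed order through the steps $s$ with $\mathsf{loc}(s)\in B$ and then reaches an end position. A node $u\in B$ is *available* if such a frame is on the stack and either $u$ is the apex of $B$ or the edge creating $u$ is in $S$.

The procedure also keeps a map $\varphi$ that fixes the constants of $\mathcal D$ and sends each null of $T$ to its latest copy. To *fire* a step $s$ of $T$ with trigger $h$ means to apply its rule with trigger $\varphi\circ h$. Each outcome *replays* the corresponding edge of $s$ and makes new copies of that edge's nulls and node, if it has any.

**Definition 3.2 (Block chase).** Start with the instance $\mathcal D$ and one frame for the block of $r$. Every new frame has an empty set and its pointer at the first position. While the stack is nonempty, let $(B,S,p)$ be its newest frame and do the following.

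1. If $p$ is at the end, remove the frame and advance the pointer of the previous frame, if there is one.
2. Otherwise let $s$ be the step at $p$. Advance $p$ if $\mathsf{loc}(s)$ is unavailable, or $\varphi(\mathsf{body}(s))$ is not contained in the current instance, or $S$ contains an edge of $s$ whose site is in $B$.
3. If neither instruction applies, fire $s$ and continue separately for each replayed edge $e$.
   - (a) If $e\in S$, then $\mathsf{site}(e)\notin B$, so $\mathsf{site}(e)$ is an apex. Push a frame for its block.
   - (b) If $e\notin S$, take the oldest frame whose set lacks $e$. Add $e$ to its set, *reset* its pointer to the first position, and delete all newer frames.

The runs of this procedure are the threads of a chase tree $\overline T$.

**Lemma 3.3.** *The following hold throughout every run.*

- *(a) The blocks on the stack form a chain. The pointer of every frame except the newest is at the step whose edge creates the next apex.*
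- *(b) The set of a frame includes the sets of all newer frames, and its edges have their sites in the subtree of the frame's apex. After $e$ is replayed, every frame that was on the stack and survives contains $e$.*
- *(c) Available nodes are closed under ancestors. A node other than $r$ becomes available only when the edge creating it is replayed. That edge is not replayed again while the node remains available.*

*Proof.* Each instruction preserves (a) and (b). For (c), an apex becomes available in 3(a), and any other node becomes available in 3(b). In both cases, its creating edge has just been replayed at its available parent, which remains available at least as long. The step of that edge cannot fire in the meantime. For an apex, the step belongs to a frame that is not the newest. For any other node, instruction 2 skips it. ∎

**Lemma 3.4.** *For an $(\ell,d,W)$-partition, every run terminates and fires at most $N(N+1)^d\,4^W$ steps.*

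*Proof.* List the frames from oldest to newest and form the word $(|S_0|,p_0,|S_1|,p_1,\dots)$. Every instruction that leaves the stack nonempty increases this word lexicographically, where a proper prefix counts as smaller. There are finitely many words, so the run terminates.

It remains to count the words at which a step $s$ fires. There are at most $N$ choices of $s$, and by Lemma 3.3(a), $s$ determines the chain and all pointers. The frames with apex weight above $W$ admit at most $(N+1)^d$ sequences of set sizes. There are at most $W+1$ other frames. By Lemma 3.3(b), their set sizes form a non-increasing sequence in $\{0,\dots,W\}$, which leaves at most $\binom{2W+1}{W}\le4^W$ choices. ∎

### 3.2 Correctness

**Lemma 3.5.** *For an $(\ell,d,W)$-partition, $\overline T$ is $\ell$-branch. If all blocks are singletons, it is one-pass.*

*Proof.* Call the latest copy of an available node *current*, where $r$ is its own copy. By Lemma 3.3(c) and induction, the current copies form a tree isomorphic to the tree of available nodes. The current copy of $u$ holds the $\varphi$-images of the constants held by $u$. By the observation following (N2), a fired step $s$ is triggered in the current copy of $\mathsf{loc}(s)$.

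An existing copy that is not current before a step never becomes current later, so no further site lies in its subtree. At a replay of $e$, every open node is therefore a current copy or the new copy of $\mathsf{site}(e)$. The corresponding nodes of $T$ form a connected set that contains $r$ and lies in the union of a chain. This set has at most $\ell$ leaves. With singleton blocks, the available nodes are just the ancestors of $\mathsf{loc}(s)$. ∎

**Lemma 3.6.** *$\overline T$ is a proof of $Q$.*

*Proof.* Fix a run, ending in an instance $J$. We map a leaf of $T$ homomorphically into $J$.

The *last pass* of a frame is the part of its lifetime after its last reset, or its whole lifetime if it is never reset. Call the initial frame *final*, and call a frame final if it is pushed directly onto a final frame during the latter's last pass. All frames beneath a final frame are final and in their last passes. Hence a final frame is never deleted by 3(b). In its last pass, its set is constant and its pointer visits every step of its block once. By induction along chains, each block has at most one final frame.

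Call a node *final* if it is available during the last pass of the final frame of its block. Final nodes are closed under ancestors. Let $\psi$ fix the constants of $\mathcal D$ and send the nulls introduced by a final node to their $\varphi$-values during that pass.

Let $e$ be an edge of a step whose block $B$ has a final frame. Call $e$ *chosen* in either of two cases:

- $\mathsf{site}(e)\in B$, and $e$ is in the frame's set during the last pass;
- $e$ is replayed during the last pass.

The *final replay* of $e$ is the one that put $e$ into the set in the first case, and the one during the last pass in the second. The latter must use 3(a), and so pushes a final frame. In both cases, $\mathsf{site}(e)$ is final and the final replay adds $\psi(\mathsf{head}(e))$.

**Claim.** *If all edges before a step $s$ of $T$ are chosen, then $s$ has a chosen edge.*

*Subproof.* The node $\mathsf{loc}(s)$ is $r$ or was created by an edge before $s$, so it is final. Let $\alpha\in\mathsf{body}(s)\setminus\mathcal D$, and pick an edge $e$ before $s$ with $\alpha\in\mathsf{head}(e)$. Let $u$ be the lowest common ancestor of $\mathsf{site}(e)$ and $\mathsf{loc}(s)$, and let $f$ be the final frame of its block. By (N1) and (N2), $u$ holds all constants of $\alpha$. We show that $\psi(\alpha)$ is present when the last pass of $f$ begins.

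If $e$ creates $u$, then the final replay of $e$ precedes that pass, and we are done. Otherwise, the step of $e$ is triggered in a descendant of $u$. The final replay then happens while $f$ is on the stack, so $f$ contains $e$ afterwards by Lemma 3.3(b). The set of $f$ does not change in the last pass, so $e$ entered it at a replay before that pass. At this replay, $u$ was available, and it has kept its copy since. Hence this replay added $\psi(\alpha)$.

The final frame of the block of $\mathsf{loc}(s)$ is $f$ or is pushed during the last pass of $f$. So when its pointer reaches $s$ in its own last pass, all of $\varphi(\mathsf{body}(s))=\psi(\mathsf{body}(s))$ is present. Either the third test of instruction 2 applies or $s$ fires. Both give a chosen edge. ∎

By the claim, some thread of $T$ consists of chosen edges. Then $\psi$ maps its leaf into $J$ and fixes the constants of $\mathcal D$. Thus $J\models Q$. ∎

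### 3.3 Complexity Analysis

**Lemma 3.7.**

- *(a) For $q=(N/\log N)^{1/\ell}$, there is an $(\ell,(\ell-1)q,\lfloor q\log N\rfloor)$-partition. For $\ell=1$, its blocks are singletons.*
- *(b) If $q=\ell/(3\log N)\ge2$, there is an $(\ell,\,2+\log N/\log q,\,0)$-partition.*

*Proof.* (a) Let the *level* of $v$ be the least $i\ge1$ with $w(v)\le q^i\log N$. Levels are at most $\ell$ and do not increase downwards. Put $v$ into the block of its parent exactly if both have the same level $i\ge2$ and $v$ has no sibling of level $i$.

Every block is a path. If consecutive blocks of a chain have the same level, the second is attached to the last node of the first. Hence a chain is covered by one downward path per level and has at most $\ell$ leaves.

Suppose a chain has $k$ blocks of level $i\ge2$. Take the last of their apexes, together with a level-$i$ sibling of each apex but the first. These are $k$ pairwise incomparable descendants of the first apex, each of weight above $q^{i-1}\log N$. So $k\le q$.

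(b) Let the level of $v$ be the least $i\ge0$ with $w(v)\le q^i$, and let the blocks be the maximal connected sets of equal level. By the same weight comparison, a block has at most $q$ leaves. A chain has at most $2+\log N/\log q\le3\log N$ blocks, and hence at most $\ell$ leaves. ∎

**Theorem 3.8.** *Uniformly for $1\le\ell\le\sqrt N$,*
$$\mathsf{cost}(N,\ell)\le N^{O(\lambda(N,\ell))}\qquad\text{and}\qquad\mathsf{cost}_\vee(N,\ell)\le2^{N^{O(\lambda(N,\ell))}}.$$
*For $\ell=1$, these bounds are achieved by one-pass proofs.*

*Proof.* For $\ell\le\log N$, use Lemma 3.7(a). For $\log N<\ell<6\log N$, use it with $\lfloor\log N\rfloor$ branches; here $\lambda=\Theta(\log N)$. For larger $\ell$, use Lemma 3.7(b) and note that $\log(2\ell/\log N)=\log(6q)\le4\log q$.

In each case, Lemmas 3.4–3.6 give an $\ell$-branch proof whose threads have length at most $L=N^{O(\lambda)}$. Every rule used in $T$ has at most $N$ disjuncts. The size is therefore at most $L$ for GTGDs and at most $LN^L$ for DisGTGDs. ∎

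## 4 Lower Bounds under GTGDs

### 4.1 Relay Rules

Our hard inputs have a common shape. There are finitely many *types* $v$, each with a binary relation $E_v$. The database is $\{E_{v_0}(c',c)\}$ for a *root type* $v_0$, and the query is $F(c)$. Every rule has a guard $E_v(x,y)$. The rules that introduce nulls have the form $E_v(x,y)\to\exists z\,E_w(y,z)$, and all other head atoms are unary.

Consequently, each node corresponds to one fact $E_v(a,b)$. We call the node $b$ and say that it has type $v$. A step with trigger $h$ is triggered in the node $h(y)$. On a given thread, $b$ is *finished* by the first edge that adds $F(b)$.

**Definition 4.1.** A *terminal type* $v$ has the rule $E_v(x,y)\to F(y)$. A *relay type* $v$ with distinct child types $(w_0,\dots,w_k)$ and $m$ *rounds* has the following rules, where $M=m(k+1)$ and $P_{v,M}$ stands for $F$:
$$\begin{aligned}
E_v(x,y)&\to\exists z\,E_{w_i}(y,z)&&(0\le i\le k),\\
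E_v(x,y)&\to P_{v,0}(y),\\
E_{w_{i\bmod(k+1)}}(x,y)\land F(y)\land P_{v,i}(x)&\to P_{v,i+1}(x)&&(0\le i<M).
\end{aligned}$$

Suppose these rules finish a node $b$. The first edges that add $P_{v,1}(b),\dots,P_{v,M}(b)$ then occur in this order, and we refer to them as the *calls* of $b$. The site of each call is a previously finished child of $b$. The calls form $m$ consecutive rounds, each visiting children of types $w_0,\dots,w_k$ in turn.

**Example 4.2.** Let $v_0,\dots,v_{t-1}$ be relay types with two rounds, where $v_i$ has child types $(u,v_{i+1})$ and both $u$ and $v_t$ are terminal. An unrestricted proof builds each child once and has size $O(t)$. A one-pass proof must abandon its $v_{i+1}$-child in order to call a $u$-child. It builds two $v_{i+1}$-children for every finished $v_i$-node, and so has size at least $2^t$.

A second branch makes this example easy. To defeat more branches, we make the other children hard as well.

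### 4.2 The Hard Family

**Definition 4.3.** Fix positive integers $\mu_1,\dots,\mu_\ell$ and $t_0$. Types are pairs $(j,t)$ with a *label* $0\le j\le\ell$ and an integer $t$. The type $(j,t)$ is terminal if $j=0$ or $t\le0$. Otherwise, it is a relay type with $2^{\mu_j}$ rounds and child types
$$(0,t-\mu_j),\ (1,t-\mu_j),\ \dots,\ (j,t-\mu_j).$$
The root type is $(\ell,t_0)$, and we keep only the types reachable from it.

A node with label $j$ is *frugal* if it gets finished and its load is at most $j$ at every edge up to and including the one that finishes it.

**Lemma 4.4.** *Let $b$ be a frugal node of type $(j,t)$ with $j\ge1$. Then at least $2^t$ edges lie after its creation and no later than the edge that finishes it. In particular, every $\ell$-branch proof has size at least $2^{t_0}$.*

*Proof.* We use induction on $t$. For $t\le0$, the finishing edge suffices. Otherwise, consider one round of $b$, with calls $e_0<\dots<e_j$ at children $b_0,\dots,b_j$.

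Let $k$ be the largest index for which there is an edge $e$ with
$$e_0\le e\le e_k\qquad\text{and}\qquad\mathsf{load}_e(b_k)>k.$$
Such an index exists because $b_0$ is open at $e_0$. Fix a corresponding $e$. If all of $b_{k+1},\dots,b_j$ were open at $e$, then $\mathsf{load}_e(b)\ge(k+1)+(j-k)>j$, contrary to frugality. So some $b_i$ with $i>k$ is not open at $e$.

Since $b_i$ is the site of the later edge $e_i$, it must be created after $e$. It is finished before $e_i$, and it is frugal by the maximality of $k$. By induction, at least $2^{t-\mu_j}$ edges lie between $e_0$ and $e_j$. Summing over the $2^{\mu_j}$ disjoint rounds gives the first claim. The second follows because the root of an $\ell$-branch proof is frugal. ∎

### 4.3 Complexity Analysis

An unrestricted proof creates one child of each child type under every relay node, and then finishes the nodes from the bottom up. It uses every rule at least once. Let $R_j$ be its number of relay nodes with label $j$. Each of these accounts for $j+1$ creations, at most $j+1$ edges finishing terminal children, and $1+(j+1)2^{\mu_j}$ further edges. The size of the proof is thus at most
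$$6\ell\sum_{j=1}^{\ell}R_j\,2^{\mu_j}.\tag{1}$$

**Lemma 4.5.** *If $\ell\le(\log N)/40$ or $\log N<\ell\le\sqrt N$, the parameters can be chosen so that (1) is at most $N$ and $t_0=\Omega(\lambda(N,\ell)\log N)$.*

*Proof.* First let $\ell\le(\log N)/40$. Put
$$\mu=\Big\lfloor\tfrac1\ell\log\tfrac N{\log N}\Big\rfloor-9,\qquad q=2^\mu,\qquad t_0=\ell^2\mu q,$$
and let $\mu_1=1$ and $\mu_j=(j-1)\mu$ for $j\ge2$. Then $(\log N)/(4\ell)\le\mu\le\log N$ and $q\ge2^{-10}(N/\log N)^{1/\ell}$. Hence $t_0\ge2^{-12}\lambda\log N$.

Labels do not increase downwards. So a relay node with label $j$ is determined by the numbers $x_j,\dots,x_\ell$ of its proper ancestors with each label, and these satisfy $\sum_i\mu_ix_i<t_0$. Let $k=\ell-j+1$. Since $\sum_i\mu_i\le t_0$, the unit cubes $\vec x+[0,1)^k$ at these integer points lie in the simplex $\{\vec z\ge0:\sum_i\mu_iz_i\le2t_0\}$.

We have $\mu_i\ge i\mu/2$ for $i\ge2$, so $\prod_{i=j}^\ell\mu_i\ge(\mu/2)^k\,k!/\mu$. Comparing volumes and using $\ell^k/k!\le3^\ell$ gives
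$$R_j\le\frac{(2t_0)^k}{k!\prod_{i=j}^\ell\mu_i}\le\mu(4q)^k\Big(\frac{\ell^k}{k!}\Big)^2\le36^\ell\mu q^k.$$
As $2^{\mu_j}\le2q^{j-1}$, expression (1) is at most $12\ell^2\,36^\ell\mu q^\ell\le\mu(2^9q)^\ell\le N$.

Now let $\log N<\ell\le\sqrt N$. Put $\delta=\lambda/64$ and $d=\lfloor\delta\rfloor$. Let all $\mu_j$ equal $\mu=\lfloor(\log N)/8\rfloor$, and set $t_0=(d+1)\mu=\Omega(\lambda\log N)$.

The relay nodes correspond to the non-increasing sequences over $\{1,\dots,\ell\}$ of length at most $d$. There are $\binom{\ell+d}d$ of these. With $y=\log(2\ell/\log N)\ge1$, we have $\delta=(\log N)/(64y)\le\ell$, and therefore
$$\binom{\ell+d}d\le\Big(\frac{6\ell}\delta\Big)^{\delta}=(192\,y\,2^y)^\delta\le2^{10y\delta}\le N^{1/4}.$$
So (1) is at most $6N^{1/2+1/4+1/8}\le N$. ∎

**Theorem 4.6.** *Uniformly for $1\le\ell\le\sqrt N$,*
$$\mathsf{cost}(N,\ell)=N^{\Theta(\lambda(N,\ell))}.$$
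*The worst-case cost of making a GTGD proof one-pass is $2^{\Theta(N)}$. The lower bounds hold for one database fact, an atomic query, and at most $N$ single-headed GTGDs over unary and binary relations.*

*Proof.* The upper bounds are Theorem 3.8. Lemmas 4.4 and 4.5 give the lower bounds unless $(\log N)/40<\ell\le\log N$. In that range, $\lambda=O(\log N)$ and
$$\mathsf{cost}(N,\ell)\ge\mathsf{cost}(N,\lfloor\log N\rfloor+1)=N^{\Omega(\log N)}.\qquad∎$$

The construction also gives a trade-off in which space is measured by the number of nodes.

**Corollary 4.7.** *For $\log N<\ell\le\sqrt N$, there is a GTGD input that has a proof of size at most $N$ and a proof with at most $\log N$ open nodes at every edge, while every proof with at most $\ell$ open nodes at every edge has size $N^{\Omega(\log N/\log\ell)}$.*

*Proof.* Take the second family of Lemma 4.5. Every node has at most $d+2\le\log N$ ancestors, so any one-pass proof meets the space bound. A proof with at most $\ell$ open nodes is $\ell$-branch, and $\lambda\ge\log N/\log\ell$. ∎

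## 5 Lower Bounds under DisGTGDs

We now fix $\ell$, and constants may depend on it. To gain a second exponential, we want the repeated work to contain case distinctions. Adding a disjunction to every terminal type does not achieve this, because the unrestricted proof would become large too.

Instead, we use two kinds of disjunction. After a *split*, both threads must continue the same work. After a *toss*, one outcome offers a shortcut. The shortcut keeps the unrestricted proof small, but using it requires an extra open branch.

### 5.1 Spines and Locks

Let $t$ be a large integer. Put $m_1=2$ and $d_1=t+1$. For $2\le j\le\ell$, put $m_j=t$ and $d_j=\lceil t/\log t\rceil+1$. Then $m_j^{\,d_j-1}\ge2^t$ for all $j$.

**Definition 5.1.** For $1\le j\le\ell$, there are *spine types* $V_{j,0},\dots,V_{j,d_j}$ and a *lock type* $K_j$. There is also a *coin type* $C$. We write $V_j$ for $V_{j,d_j}$. The root type is $V_\ell$.

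For $i\ge1$, $V_{j,i}$ is a relay type with child types $(K_j,V_{j,i-1})$ and $m_j$ rounds. The type $K_1$ is terminal. For each $v=V_{j,0}$, we add
$$\begin{aligned}
E_v(x,y)&\to A(y)\lor A'(y),&&\text{(split)}\\
E_v(x,y)\land A(y)&\to F(y),\\
E_v(x,y)\land A'(y)&\to F(y).
\end{aligned}$$
For each $j\ge2$, we add
$$\begin{aligned}
E_{K_j}(x,y)&\to\exists z\,E_C(y,z),\\
E_{K_j}(x,y)&\to\exists z\,E_{V_{j-1}}(y,z),\\
E_{V_{j-1}}(x,y)\land F(y)&\to\mathit{Key}(x).
\end{aligned}$$
The rules for coins are
$$\begin{aligned}
E_C(x,y)&\to\mathit{Go}(y)\lor\mathit{Stop}(y),&&\text{(toss)}\\
E_C(x,y)\land\mathit{Go}(y)&\to F(x),\\
E_C(x,y)\land\mathit{Stop}(y)\land\mathit{Key}(x)&\to X(x).
\end{aligned}$$
Finally, the shortcut $X$ travels up a spine and finishes its highest node. For all $j$ and all $v\in\{K_j,V_{j,0},\dots,V_{j,d_j-1}\}$, we add
$$E_v(x,y)\land X(y)\to X(x),\qquad E_{V_j}(x,y)\land X(y)\to F(y).$$

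**Lemma 5.2.** *The query has a proof of size $O(t^\ell/\log^{\ell-1}t)$.*

*Proof.* We describe a chase tree with $n_j$ edges and $p_j$ threads that finishes a given node of type $V_j$ on every thread. Create a path of spine nodes down to type $V_{j,0}$ and split there. On both threads, finish the bottom node and work upwards. At each spine node, create one lock, finish it, and apply the relay rules.

For $j=1$, a lock is finished in one step, so $p_1=2$ and $n_1=O(t)$. For $j\ge2$, create a coin under the lock and toss it.

- On *Go*, finish the lock and continue upwards.
- On *Stop*, create a child of type $V_{j-1}$ and finish it recursively. On each resulting thread, derive $\mathit{Key}$ and $X$ at the lock and take the shortcut. This finishes the given node with at most $d_j+3$ further edges.

Hence
$$p_j=2(1+d_jp_{j-1}),\qquad n_j=O\big(d_j(m_j+n_{j-1}+d_jp_{j-1})\big).$$
By induction, $p_j=O((t/\log t)^{j-1})$ and $n_j=O(t\,(t/\log t)^{j-1})$. ∎

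### 5.2 Counting Threads

Fix an $\ell$-branch proof. Consider a toss at a coin whose parent $a$ has type $K_j$. Its *admissible outcome* is *Go* if $\mathsf{load}_e(a)\ge j$ at some edge $e$ before the toss, and *Stop* otherwise. A thread is *admissible* if it takes the admissible outcome at every toss. Give the nodes of type $V_j$ the label $j$, so that frugality on a thread is defined as in Section 4.

**Lemma 5.3.** *If a node of type $V_j$ is frugal on an admissible thread, then this thread contains at least $2^t$ splits.*

*Proof.* We use induction on $j$. Let $b$ be the node, and consider the thread only up to the edge that finishes $b$. The *spine of $b$* consists of its descendants of types $V_{j,i}$, and the *locks of $b$* are its descendants of type $K_j$.

*Case 1: $X(a)$ is derived for some lock $a$ of $b$.* Then $j\ge2$. The edge $e'$ that first adds $X(a)$ must use the last coin rule. So $a$ has a coin $z$ for which $\mathit{Stop}(z)$ was added by an earlier edge $e$. It also has a child $b'$ of type $V_{j-1}$ that was finished before $e'$.

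Before $e$, admissibility gives $\mathsf{load}(b')\le\mathsf{load}(a)\le j-1$. From $e$ to $e'$, the coin $z$ is open, so
$$\mathsf{load}(b')\le\mathsf{load}(a)-1\le\mathsf{load}(b)-1\le j-1.$$
Thus $b'$ is frugal, and the induction hypothesis applies.

*Case 2: $X$ is derived for no lock of $b$.* Then it is derived nowhere on the spine of $b$. So every finished node of type $V_{j,i}$ with $i\ge1$ on this spine is finished by its relay rules.

For a lock or spine node of $b$, call an edge a *peak* if the node has load at least $j$ there. Every finished lock has a peak no later than its finishing edge. For $j=1$, the finishing edge is itself a peak. For $j\ge2$, finishing requires *Go*, and admissibility supplies the peak. A finished spine node with $i\ge1$ also has a peak before it is finished, since it has called a finished lock. As $b$ is frugal, no sibling of a proper descendant of $b$ is open at a peak of that descendant.

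Consider a finished spine node of type $V_{j,i}$ with $i\ge2$. Its calls alternate between locks and spine children. Suppose the same spine child $b'$ is called twice, at $e_1$ and $e_3$, and let $a$ be a lock called at an edge $e_2$ between them.

The node $b'$ is open from its creation until $e_3$. The lock $a$ has a peak before $e_2$, and this peak must therefore precede the creation of $b'$. So $a$ is open from the creation of $b'$ until $e_2$. But $b'$ has a peak between its creation and $e_1$, a contradiction.

Hence the node has $m_j$ distinct finished spine children. A finished node of type $V_{j,1}$ has at least one. So $b$ has at least $m_j^{\,d_j-1}\ge2^t$ finished descendants of type $V_{j,0}$, and each needs its own split. ∎

**Theorem 5.4.** *For every fixed $\ell\ge1$,*
$$\mathsf{cost}_\vee(N,\ell)=2^{2^{\Theta\left((N\log^{\ell-1}N)^{1/\ell}\right)}}.$$
*The worst-case cost of making a DisGTGD proof one-pass is $2^{2^{\Theta(N)}}$. The lower bounds hold for one database fact, an atomic query, and $O(N)$ rules over unary and binary relations, each with at most two disjuncts of one atom each.*

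*Proof.* The upper bounds are Theorem 3.8. For the lower bounds, choose $t=\lfloor\varepsilon(N\log^{\ell-1}N)^{1/\ell}\rfloor$ with $\varepsilon>0$ small enough that Lemma 5.2 gives a proof of size at most $N$. The number of rules is $O(\sum_jd_jm_j)=O(N)$.

In an $\ell$-branch proof, the root is frugal on every thread. By Lemma 5.3, every admissible thread contains at least $2^t$ splits. The admissible threads form a nonempty subtree of the proof that keeps both outcomes of each of its splits. This subtree has at least $2^{2^t}$ leaves. ∎

## 6 Conclusion

### 6.1 Related Work

The closest results are the one-pass theorems of Kappelmann (2019, Chapter 3) and their developments for GTGDs by Benedikt et al. (2022) and Amarilli and Benedikt (2026). These use the normal form to prove completeness. To our knowledge, its worst-case cost has not been determined before, nor has the $\ell$-branch relaxation been studied. Hanisch and Krötzsch (2024) obtain space bounds for a different class of rules from a chase that stores a single path.

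Rebuilding abandoned subtrees is Kappelmann's method. Restarting when new information reaches an ancestor also underlies the reset–restart technique for tableaux with inverse roles (Horrocks et al., 2000), and instruction 3(b) is a variant of that idea. Our partitions are in the spirit of heavy-path decompositions (Sleator and Tarjan, 1983). Allender et al. (2014) trade time for space by recomputation along tree decompositions of propositional formulas.

Superpolynomial time–space trade-offs are known for pebbling (Lengauer and Tarjan, 1982) and resolution (Ben-Sasson and Nordström, 2011). Those models charge for every stored value or clause, whereas an $\ell$-branch proof stores everything on its open branches for free.

The doubling in Example 4.2 is a familiar device. The binomial shape of Definition 4.3 resembles optimal checkpointing schedules (Griewank, 1992). Fixing some outcomes and counting the remaining free choices, as in Section 5.2, is the Prover–Delayer method of Pudlák and Impagliazzo (2000).

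### 6.2 Summary and Future Work

In the worst case, the one-pass property costs one exponential under GTGDs and two under DisGTGDs. A fixed number $\ell$ of branches replaces $N$ by roughly its $\ell$-th root in both bounds. Under GTGDs, the cost becomes polynomial only with polynomially many branches.

These bounds concern chase proofs from the given rules. They do not bound the running time of saturation algorithms, which derive new rules and reuse them. The hard rule sets also grow with $N$, and we have not determined the cost for a fixed set of DisGTGDs. The other main open case is that of DisGTGDs with $\ell$ growing with $N$, where Theorem 3.8 gives an upper bound but we have no matching lower bound.
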